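# Kinetic regularization of ODE-Net without a ridge term and its relaxation to a spectral norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isobe and Okumura proved that the learning problem for an ODE-Net with finitely many fixed features has a minimizer when the loss is regularized by the kinetic energy and a ridge term. They observed that the kinetic term can be dropped. We ask what remains when the ridge term is dropped instead. For features consisting of the affine functions and at least one analytic neuron, we compute the lower semicontinuous envelope of the kinetic energy along all curves on which the neurons remain independent modulo affine functions. When the data span an affine subspace of codimension $k$, velocities that the network cannot represent become available, at a cost given by the spectral $k$-support norm. As a consequence, one fixed neuron reaches the value of the ideal, infinite-width learning problem whenever the joint covariance of inputs and labels has rank at most the state dimension. This condition is sharp. We also show that the set of maps of bounded kinetic energy changes from a compact set to a set with interior in $L^2$ once the budget suffices to flatten the data.

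**Keywords:** Deep Learning, ODE-Net, Kinetic regularization, Relaxation, Spectral $k$-support norm.

## 1 Introduction

An ODE-Net maps an input to an output by the flow of a parametrized vector field. A common way to regularize its learning is to penalize the kinetic energy of the transported data [10]. This penalty sees the vector field only where the data are. It therefore need not control the parameters, even if they form a finite-dimensional space at each depth.

Isobe and Okumura [11] studied two learning problems of this kind. In the first, the vector field is $\theta_tf(x)$ for a fixed feature map $f$, and both the kinetic energy and the $L^2$-norm of $\theta$ are penalized. In the second, called the ideal problem, the vector field is arbitrary and only the kinetic energy is penalized. They pass from one to the other by removing the ridge term and invoking universal approximation, and they leave open how the ideal problem relates to actual networks.

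We take only the first of these two steps. *What does the kinetic energy regularize when the ridge term vanishes and the features stay fixed?*

### 1.1 Target problems and main results

Let $d\ge2$ and $T>0$. Let $\mu_0$ be a compactly supported probability measure on $\mathbb R^d\times\mathbb R^d$, the law of an input $x$ and its label $y$. Denote by $\rho$ the law of $x$ and by $\bar y(x)$ the conditional mean of $y$. We write $L^2_\rho$ for the scalar Lebesgue space and $\mathcal H=L^2_\rho(\mathbb R^d)$ for the space of $\mathbb R^d$-valued maps. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to these spaces.

**Problem 1.1** (Kinetic regularized learning problem). Let $f\colon\mathbb R^d\to\mathbb R^p$ be Lipschitz, $\lambda>0$ and $\epsilon\ge0$. For $\theta\in L^2(0,T;\mathbb R^{d\times p})$, let $X^\theta_t$ be the flow of $\dot x=\theta_tf(x)$ and set
$$
\mathcal K(\theta)=\int_0^T\|\dot X^\theta_t\|^2dt,\qquad
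J_\epsilon(\theta)=\frac12\int|X^\theta_T(x)-y|^2d\mu_0+\frac\lambda2\mathcal K(\theta)+\frac\epsilon2\int_0^T|\theta_t|^2dt .
$$
Find $J^*_\epsilon=\inf_\theta J_\epsilon(\theta)$.

For $\epsilon>0$ this is [11, Problem 1.1] with the squared loss, written in terms of the flow, and it has a minimizer by [11, Theorem 1.5]. Exchanging two infima gives $J_\epsilon^*\downarrow J_0^*$ as $\epsilon\downarrow0$. Hence these minimizers form a minimizing family for $J_0$.

The following assumption is in force throughout, except in Appendix A.

**Assumption 1.2.** The feature map is $f=(1,x_1,\dots,x_d,\sigma_1,\dots,\sigma_q)$ with $q\ge1$, so that $p=d+1+q$. Its components are linearly independent on $\mathbb R^d$, and each $\sigma_j$ is Lipschitz and real analytic.

The smallest example is $\dot x=A_tx+b_t+c_t\tanh(x_1)$.

For $X\in\mathcal H$, let $E(X)\subset L^2_\rho$ be the span of the components of $f\circ X$. Let $E_{\rm aff}(X)$ be the span of $1$ and the components of $X$. Let $P_X$ be the orthogonal projection onto $E(X)$, applied componentwise. The velocities which the network can produce at $X$ are those with $V=P_XV$. Set
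$$
k(X)=d+1-\dim E_{\rm aff}(X),\qquad \kappa(X)=p-\dim E(X).
$$
Thus $k(X)$ is the codimension of the affine hull of the transported data $X_\#\rho$, and $k(X)\le\kappa(X)$. We call $X$ *regular* if $k(X)=\kappa(X)$. For $q=1$ this means that $\sigma_1$ does not agree with an affine function on the support of $X_\#\rho$.

The *rank* of $V\in\mathcal H$ is the dimension of the span of its components. Its *singular values* $s_1(V)\ge\dots\ge s_d(V)$ are the square roots of the eigenvalues of $\int VV^\top d\rho$. The spectral $j$-support norm [3, 16] is
$$
\|V\|_{(j)}=\inf\Big\{\sum_i\|W_i\|\ \Big|\ V=\sum_iW_i\text{ (a finite sum)},\ \operatorname{rank}W_i\le j\Big\}.
$$
It is the nuclear norm for $j=1$, and it equals $\|V\|$ if $\operatorname{rank}V\le j$. For $j=0$ it is $+\infty$ unless $V=0$. Define
$$
L_j(X,V)=\|P_XV\|^2+\|V-P_XV\|_{(j)}^2 .
$$
The loss is continuous on $\mathcal H$. Hence the limit $\epsilon\downarrow0$ is governed by the relaxed energy
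$$
\overline{\mathcal K}(X)=\inf\Big\{\liminf_{n\to\infty}\mathcal K(\theta^n)\ \Big|\ X^{\theta^n}\to X\text{ in }C([0,T];\mathcal H)\Big\}.
$$
This can be finite only if $X_0=\mathrm{id}$ and $X\in AC^2([0,T];\mathcal H)$, the space of absolutely continuous curves with square-integrable derivative.

We call $X\in AC^2([0,T];\mathcal H)$ *admissible* if, on the relatively open set $O=\{t\mid k(X_t)=0\}$, it solves $\dot X_t=\theta_tf(X_t)$ for some $\theta\in L^2_{\rm loc}(O)$. Nothing is required at times when the data lie in a hyperplane.

**Theorem 1.3** (Relaxation of the kinetic energy). *Let $X\in AC^2([0,T];\mathcal H)$ and $X_0=\mathrm{id}$.*

1. *We have $\overline{\mathcal K}(X)\ge\int_0^TL_{\kappa(X_t)}(X_t,\dot X_t)\,dt$.*
2. *If $X$ is admissible, then $\overline{\mathcal K}(X)\le\int_0^TL_{k(X_t)}(X_t,\dot X_t)\,dt\le d\int_0^T\|\dot X_t\|^2dt$.*
3. *If $X_t$ is regular for every $t$, then, with values in $[0,+\infty]$,*
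$$
\overline{\mathcal K}(X)=\int_0^T\Big(\|P_{X_t}\dot X_t\|^2+\|\dot X_t-P_{X_t}\dot X_t\|^2_{(k(X_t))}\Big)dt. \tag{1.1}
$$

The mechanism is as follows. A coordinate in which the data have tiny amplitude $r$ can be made to carry an arbitrary function of the input at almost no kinetic cost. A weight of size $1/r$ then turns this function into a velocity of order one. So $k$ unused coordinates provide all velocities of rank $k$, and rapid alternation between them produces the $k$-support norm.

We next compare Problem 1.1 with the problem in which the architecture imposes no constraint.

**Problem 1.4** (Ideal learning problem). Minimize $\frac12\int|X_T(x)-y|^2d\mu_0+\frac\lambda2\int_0^T\|\dot X_t\|^2dt$ over all $X\in AC^2([0,T];\mathcal H)$ with $X_0=\mathrm{id}$.

Put $G=\bar y-\mathrm{id}$. The solution of this quadratic problem and its value are
$$
X^*_t=\mathrm{id}+tV^*,\qquad V^*=\frac{G}{T+\lambda},\qquad J^*_{\rm id}=J_0(0)-\frac{T\|G\|^2}{2(T+\lambda)}. \tag{1.2}
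$$
If the label is a function of the input, $J^*_{\rm id}$ is the minimum of the Lagrangian problem [11, Problem 5.2]. By the superposition principle [2, Theorem 8.2.1], the infimum of the Eulerian ideal problem [11, Problem 1.6] then lies between $J^*_{\rm id}$ and $J_0^*$.

Let $S\subset L^2_\rho$ be the span of $1$ and the components of $\mathrm{id}$ and $\bar y$. Then $d_\mu=\dim S-1$ is the rank of the $2d\times2d$ covariance matrix of $(x,\bar y(x))$.

**Theorem 1.5** (One neuron reaches the ideal value).

1. *If $d_\mu\le d$, then $J_0^*=J^*_{\rm id}$ for every $\lambda>0$. Along every minimizing sequence, $X^\theta\to X^*$ uniformly in $\mathcal H$ and $\dot X^\theta\to V^*$ in $L^2(0,T;\mathcal H)$. If moreover $\bar y\ne P_{\rm id}\bar y$, then $J_0$ has no minimizer.*
2. *If $J_0^*=J^*_{\rm id}$ for some $\lambda>0$, then $\dim(S+E(\mathrm{id}))\le p$. In particular $d_\mu\le d+q$. If $\sigma_1,\dots,\sigma_q$ are linearly independent modulo $S$, then $d_\mu\le d$.*

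The hypothesis of (1) holds whenever inputs in $\mathbb R^a$ and labels in $\mathbb R^b$ are embedded affinely in $\mathbb R^d$ with $d\ge a+b$. For scalar labels, padding the input with a single zero is enough.

With fewer unused coordinates, each of them removes one singular value from the gap.

**Theorem 1.6** (The gap is a spectral tail). *Suppose that $\mathrm{id}$ is regular, and let $k=k(\mathrm{id})$. Then, as $\lambda\to\infty$,*
$$
J_0^*-J^*_{\rm id}=\frac{T}{2\lambda}\sum_{i>k}s_i(\bar y-P_{\rm id}\bar y)^2+o(\lambda^{-1}).
$$

Here $\bar y-P_{\rm id}\bar y$ is the residual of the least-squares regression of $\bar y$ on the features.

Finally, a network can create an unused coordinate by flattening the data. Let $\mathcal A(R)$ be the closure in $\mathcal H$ of $\{X_T^\theta\mid T\mathcal K(\theta)\le R^2\}$. Let $R_{\rm aff}^2$ be the smallest eigenvalue of the covariance of $\rho$. Thus $R_{\rm aff}=\|\mathrm{id}-\pi\|$, where $\pi$ is the orthogonal projection onto a best-fitting hyperplane. With $\operatorname{dist}(\cdot,\emptyset)=+\infty$, set
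$$
R_f=\inf_{w\in\mathbb R^p\setminus\{0\}}\big\|\operatorname{dist}(\cdot,\{w\cdot f=0\})\big\|\le R_{\rm aff}.
$$
For $Y\in\mathcal H$, write $\mathrm m(Y)=\int Yd\rho$ and $\operatorname{sd}(Y)=\|Y-\mathrm m(Y)\|$.

**Theorem 1.7** (Compactness and its loss).

1. *If $R<R_f$, then $\{\theta\mid T\mathcal K(\theta)\le R^2\}$ is bounded in $L^2$ and $\mathcal A(R)$ is compact. If $\lambda R_f>2T\|G\|$, then $J_0$ has a minimizer.*
2. *If $R>R_{\rm aff}$, then $\mathcal A(R)$ contains the ball of $\mathcal H$ with center $\pi$ and radius $(R-R_{\rm aff})/\sqrt d$.*
3. *Any $Y\in\mathcal H$ belongs to $\mathcal A(R)$ as soon as $R^2>|\mathrm m(Y)-\mathrm m(\mathrm{id})|^2+(\operatorname{sd}(Y)+\operatorname{sd}(\mathrm{id}))^2$.*

Remark 5.2 gives a class of data for which $R_f=R_{\rm aff}>0$, so that the threshold is exact. If $Y$ is uncorrelated with the input, the bound in (3) is at most $2\|Y-\mathrm{id}\|^2$. Thus, even without padding, one neuron can memorize such labels with essentially at most twice the energy of straight-line motion, whatever the sample size.

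### 1.2 Contributions of the paper

According to [11, Remark 4.6], the ridge term alone guarantees a minimizer. Theorems 1.5 and 1.7 treat the complementary case. The kinetic term alone is coercive only until the data can be brought into a degenerate position, and for padded data it can fail to give a minimizer for every $\lambda$.

It is known that finitely many controlled vector fields can approximate arbitrary maps [1, 8]. Those theorems concern the terminal map and give no bound on the kinetic energy. Nearly minimal energy has been obtained for networks whose size grows with the accuracy [15]. Theorem 1.5 reaches the minimal energy with a fixed set of $d+2$ features, for targets that are merely bounded and measurable, and gives the sharp condition for this to happen. To our knowledge, formula (1.1) and the link between kinetic regularization and the $k$-support norm are new.

### 1.3 Organization of the paper

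Section 2 reviews related work, and Section 3 collects the tools. Section 4 proves Theorem 1.3. Section 5 derives Theorems 1.5–1.7. Section 6 describes what remains open. Appendix A treats padded data with a ReLU feature.

## 2 Background and related works

### 2.1 Approximation by flows with few controls

Cuchiero, Larsson and Teichmann [7] interpolated finite training sets with five fixed vector fields. Agrachev and Sarychev [1] gave Lie-algebraic conditions under which finitely many fields approximate diffeomorphisms isotopic to the identity. Closest to our architecture is the work of Duan and Cai [8], who proved universality for the affine fields together with one ReLU field. Like them, we conjugate a nonlinear flow by affine flows. To control the energy, we must keep these affine maps close to the identity. For this we use the classical device of differentiating a neuron with respect to its inner weights [14].

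The benefit of extra coordinates for expressivity was shown by Dupont, Doucet and Teh [9] and by Zhang et al. [20]. Their use as registers appears in the work of Kidger and Lyons [13] on narrow networks. Our question is the exact kinetic price of such registers.

### 2.2 Variational formulations and regularization

Finlay et al. [10] used the kinetic energy, together with a Jacobian penalty, to train generative flows. Karkar et al. [12] studied a least-action formulation of supervised learning through optimal transport. Marzouk, Ren and Zech [15] proved approximation results for energy-regularized neural ODEs as the network grows. For systems that are linear in the controls, Scagliotti [18] and Scagliotti and Farinelli [19] studied a ridge penalty and the approximation of the target map as this penalty vanishes.

Cheng et al. [6] identified the minimal time of approximation by flows with a sub-Finsler distance. There the cost is determined by the control family. Ours is measured on the moving data and degenerates with them. Nuclear norms also arise from weight penalties in deep linear ResNets [4], whereas in (1.1) they arise when the weight penalty is absent. The general idea that compression can make motion cheap for a weak metric goes back at least to the vanishing-distance theorem of Michor and Mumford [17].

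## 3 Preliminaries

### 3.1 The spectral $k$-support norm

Splitting $V$ into its $d$ components shows that $\|V\|\le\|V\|_{(j)}\le\sqrt d\,\|V\|$ for $j\ge1$. The dual norm is
$$
\|Z\|_{[j]}=\sup\{\langle Z,W\rangle\mid\operatorname{rank}W\le j,\ \|W\|\le1\}=\max_Q\|QZ\|=\Big(\sum_{i\le\min(j,d)}s_i(Z)^2\Big)^{1/2}. \tag{3.1}
$$
Here $Q$ ranges over the orthogonal projections of $L^2_\rho$ of rank at most $j$, and the last equality follows from the singular value decomposition. We use (3.1) for $j=0$ as well, and set
$$
L_j^\circ(X,Z)=\|P_XZ\|^2+\|Z-P_XZ\|^2_{[j]}.
$$

**Lemma 3.1.** *For $j\ge0$ we have $L_j(X,V)=\sup_{Z\in\mathcal H}\{2\langle Z,V\rangle-L^\circ_j(X,Z)\}$.*

*Proof.* The supremum splits over the range and the kernel of $P_X$. The range contributes $\|P_XV\|^2$. Put $W=V-P_XV$. By duality of norms, or directly if $j=0$,
$$
\|W\|_{(j)}^2=\sup_{Z\in\mathcal H}\{2\langle Z,W\rangle-\|Z\|_{[j]}^2\}.
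$$
Replacing $Z$ by $Z-P_XZ$ preserves $\langle Z,W\rangle$. It does not increase $\|Z\|_{[j]}$, because $1-P_X$ is self-adjoint and increases neither ranks nor norms. So the last supremum can be taken over the kernel. ∎

### 3.2 Moves and their cost

A *state* is a continuous injective map $\Phi\colon\operatorname{supp}\rho\to\mathbb R^d$. A *move* from $\Phi$ is a curve $\Phi_t=X_t^\theta\circ\Phi$, $0\le t\le\tau$, with any $\tau>0$ and $\theta\in L^2(0,\tau)$. Its *length* is $\int_0^\tau\|\dot\Phi_t\|dt$.

Every $\Phi_t$ is a state, and moves can be concatenated and reversed. Since $f$ is Lipschitz, a move is the unique solution in $\mathcal H$ of $\dot\Phi_t=\theta_tf(\Phi_t)$ with its initial value. If $A_t$ is a $C^1$ path of invertible affine maps with $A_0=\mathrm{id}$, then $A_t\circ\Phi$ is a move, because the field $\dot A_t\circ A_t^{-1}$ is affine.

Our constructions reach their targets only approximately. The next definition allows them to be concatenated nevertheless.

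**Definition 3.2.** For $X,Y\in\mathcal H$, let $\mathsf D(X,Y)\in[0,\infty]$ be the infimum of all $\ell\ge0$ with the following property. For every sequence of states $\Phi_n\to X$ in $\mathcal H$, there are moves from $\Phi_n$ to states $\Psi_n\to Y$ whose lengths have upper limit at most $\ell$.

Clearly $\mathsf D(X,X)=0$ and $\mathsf D(X,Z)\le\mathsf D(X,Y)+\mathsf D(Y,Z)$.

**Lemma 3.3** (From length to energy). *Let $0=t_0<\dots<t_M=T$, $Y_0=\mathrm{id}$, and $\mathsf D(Y_{i-1},Y_i)<\ell_i$ for $1\le i\le M$. There are parameters $\theta^n$ such that $X^{\theta^n}_{t_i}\to Y_i$ and $\|\dot X^{\theta^n}_t\|\le\ell_i/(t_i-t_{i-1})$ a.e. on $(t_{i-1},t_i)$. In particular, $\mathsf D(\mathrm{id},Y)<R$ implies $Y\in\mathcal A(R)$.*

*Proof.* Apply Definition 3.2 successively, starting from the constant sequence $\mathrm{id}$. For large $n$, the $i$-th move $(\Phi_t)_{t\le\tau}$ has length less than $\ell_i$. Let $\theta$ be its parameter. Choose $\eta>0$ such that $\omega_t=\|\dot\Phi_t\|+\eta(1+|\theta_t|)$ has integral at most $\ell_i$, and use the new time
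$$
s(t)=t_{i-1}+(t_i-t_{i-1})\int_0^t\omega\Big/\int_0^\tau\omega .
$$
The new parameter $\theta_t/s'(t)$ is bounded. The new speed is at most $\ell_i/(t_i-t_{i-1})$. ∎

### 3.3 A density lemma

We use the theorem of Leshno, Lin, Pinkus and Schocken [14]: if $g\in C(\mathbb R)$ is not a polynomial, then the functions $g(w\cdot x+b)$, with $w\in\mathbb R^d$ and $b\in\mathbb R$, span a dense subspace of $C(K)$ for every compact $K\subset\mathbb R^d$.

The point of the next lemma is that $M$ does not depend on $\delta$.

**Lemma 3.4.** *Let $K\subset\mathbb R^d$ be compact, $\phi\in C(K;\mathbb R^d)$ and $\eta>0$. There is $M\in\mathbb N$ such that, for every $\delta>0$, there are vectors $u_1,\dots,u_M$ and affine maps $A_1,\dots,A_M$ with*
$$
|A_ix-x|\le\delta(1+|x|)\ \text{ on }\mathbb R^d,\qquad\Big|\phi-\sum_{i=1}^Mu_i\,\sigma_1\circ A_i\Big|<\eta\ \text{ on }K.
$$

*Proof.* It suffices to treat one component of $\phi$. Let $A$ range over the vector space of affine self-maps of $\mathbb R^d$. Let $\mathcal D\subset C(K)$ be the span of all partial derivatives, of all orders, of $A\mapsto\sigma_1\circ A$ at $A=\mathrm{id}$. Each element of $\mathcal D$ is a uniform limit of difference quotients with a fixed number of terms and step tending to zero. It is therefore enough to show that $\mathcal D$ is dense.

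Suppose that a finite signed measure $\nu$ on $K$ annihilates $\mathcal D$. The function $F(A)=\int\sigma_1(Ax)\,d\nu(x)$ is real analytic because $K$ is compact. Its Taylor series at $\mathrm{id}$ vanishes, so $F\equiv0$.

Since $\sigma_1$ is not affine, its restriction $g(s)=\sigma_1(x_0+se)$ to some line is not affine. Being Lipschitz, $g$ is not a polynomial. Taking $Ax=x_0+(w\cdot x+b)e$ gives $\int g(w\cdot x+b)\,d\nu=0$ for all $w$ and $b$. Hence $\nu=0$, and the Hahn–Banach theorem concludes the proof. ∎

## 4 Relaxation of the Kinetic Energy

### 4.1 Lower bound

Near $X$, the space of available velocities can gain at most $\kappa(X)$ dimensions in each component. The following lemma makes this quantitative.

**Lemma 4.1.** *If $X_n\to X$ in $\mathcal H$, then $\limsup_n\|P_{X_n}Z\|^2\le L^\circ_{\kappa(X)}(X,Z)$ for every $Z\in\mathcal H$.*

*Proof.* Choose $p-\kappa(X)$ features whose compositions with $X$ form a basis of $E(X)$. Let $P_n$ be the projection onto the span of their compositions with $X_n$. Since $f(X_n)\to f(X)$ in $L^2$, we have $P_n\to P_X$ in operator norm. For large $n$, the difference $Q_n=P_{X_n}-P_n$ is an orthogonal projection of rank at most $\kappa(X)$, and $Q_nP_n=0$. By (3.1),
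$$
\|P_{X_n}Z\|^2=\|P_nZ\|^2+\|Q_n(Z-P_nZ)\|^2\le\|P_nZ\|^2+\|Z-P_nZ\|^2_{[\kappa(X)]}.
$$
Now let $n\to\infty$. ∎

The functions $k$ and $\kappa$ are upper semicontinuous, and the proof shows that $P_X$ is continuous on each level set of $\kappa$. Together with Lemma 3.1, this gives the measurability of all integrands below.

*Proof of Theorem 1.3 (1).* Let $X^n=X^{\theta^n}\to X$. We may assume that $\mathcal K(\theta^n)$ converges to a finite limit. Then $\dot X^n\rightharpoonup\dot X$ in $L^2(0,T;\mathcal H)$. Since $\dot X_t^n=P_{X^n_t}\dot X^n_t$, every simple function $Z\colon[0,T]\to\mathcal H$ satisfies
$$
\|\dot X^n_t\|^2\ge2\langle Z_t,\dot X^n_t\rangle-\|P_{X_t^n}Z_t\|^2 .
$$
The last term is bounded uniformly in $n$ and $t$. Lemma 4.1 and Fatou's lemma give
$$
\lim_n\mathcal K(\theta^n)\ge\int_0^T\Big(2\langle Z_t,\dot X_t\rangle-L^\circ_{\kappa(X_t)}(X_t,Z_t)\Big)dt .
$$
Let $Z^1=0,Z^2,\dots$ be dense in $\mathcal H$. Choose for $Z_t$ the first maximizer of the integrand among $Z^1,\dots,Z^M$. As $M\to\infty$, monotone convergence and Lemma 3.1 give the assertion. ∎

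### 4.2 Storing a function in thin coordinates

We first show that an arbitrary infinitesimal displacement can be produced by a short move.

**Lemma 4.2.** *Let $K\subset\mathbb R^d$ be compact, $\phi\in C(\mathbb R^d;\mathbb R^d)$ and $\eta>0$. There are a neighborhood $N$ of $K$ and $r_0>0$ with the following property. If $0<r<r_0$ and a state $\Phi$ takes its values in $N$, then a move of length at most $\eta$ leads from $\Phi$ to a state $\Psi$ with $|\Psi-\Phi-r\,\phi\circ\Phi|\le r\eta$ pointwise.*

*Proof.* Let $K\subset\{|x|<b\}$. Take $M$ from Lemma 3.4 with tolerance $\eta/2$, and fix $\delta<1$ with $2M\delta(2+b)<\eta/2$. Let $\psi=\sum_iu_i\,\sigma_1\circ A_i$ be the resulting approximation, and put
$$
N=\{x\mid|x|<b,\ |\phi(x)-\psi(x)|<\eta/2\}.
$$
Let $B_i$ be the linear part of $A_i$. For $i=1,\dots,M$, perform three moves:

- apply $A_i$ along the segment $(1-s)\,\mathrm{id}+sA_i$ of invertible maps;
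- follow the field $B_iu_i\,\sigma_1$ for time $r$;
- apply $A_i^{-1}$ by running the segment backwards.

Their net effect is the time-$r$ flow of $u_i\,\sigma_1\circ A_i$. The composition of these $M$ flows is $x+r\psi(x)+O(r^2)$, uniformly on $N$. For small $r$, each of the $2M$ affine moves has length at most $\delta(2+b)$, and the other moves have total length $O(r)$. Both assertions follow. ∎

In affine coordinates $(x,z)\in\mathbb R^{d-k}\times\mathbb R^k$, we write $X=(X',X'')$. The next lemma is the main construction.

**Lemma 4.3** (Storage). *Let $1\le k\le d-1$, and let states $\Phi_n$ converge in $\mathcal H$ to $(X',0)$. Let $\varphi\in L^2_\rho(\mathbb R^k)$ be arbitrary. Then moves with lengths tending to zero lead from $\Phi_n$ to states $(X_n',r_n\varphi_n)$, where*
$$
X_n'\to X',\qquad\varphi_n\to\varphi,\qquad0<r_n\to0 .
$$

The function $\varphi$ need not be a function of $X'$. The thin coordinates may therefore hold information that must be saved before they are overwritten.

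*Proof.* An affine change of variables preserves Assumption 1.2 and changes lengths by a bounded factor. So we may use the standard coordinates.

Fix a state $\Phi$. Let $\mathcal S(\ell)$ be the set of $\Xi\in\mathcal H$ with the following property: for every $\eta>0$, a move of length at most $\ell+\eta$ leads from $\Phi$ to a state $(\Psi',r\Psi'')$ with $0<r<\eta$ and $\|\Psi-\Xi\|<\eta$. It suffices to prove that
$$
(\Phi',\varphi)\in\mathcal S(\|\Phi''\|), \tag{4.1}
$$
and to apply this to $\Phi=\Phi_n$ with $\eta=1/n$.

Contracting the $z$-coordinates linearly shows that $\Phi\in\mathcal S(\|\Phi''\|)$. Directly from the definition,
$$
\Xi_j\in\mathcal S(\ell_j),\quad\Xi_j\to\Xi,\quad\ell_j\to\ell\quad\Longrightarrow\quad\Xi\in\mathcal S(\ell). \tag{4.2}
$$

**Claim 4.4.** *Let $\Xi\in\mathcal S(\ell)$. Then*

- *(a) $(\Xi',a\Xi'')\in\mathcal S(\ell)$ for every $a\ge0$;*
- *(b) $(\Xi'+B\Xi'',\Xi'')\in\mathcal S(\ell+\|B\Xi''\|)$ for every $B\in\mathbb R^{(d-k)\times k}$;*
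- *(c) $(\Xi',\Xi''+\phi\circ\Xi')\in\mathcal S(\ell)$ for every bounded Borel map $\phi\colon\mathbb R^{d-k}\to\mathbb R^k$.*

*Proof.* For (a) with $a>0$, write $r\Psi''=(r/a)(a\Psi'')$. The case $a=0$ follows from (4.2).

For (b), apply the shears $(x,z)\mapsto(x+sBz/r,z)$, $0\le s\le1$, to $(\Psi',r\Psi'')$. This move has length $\|B\Psi''\|$.

For (c), bounded Lipschitz maps are dense in $L^2(\Xi'_\#\rho)$, so by (4.2) we may assume that $\phi$ is Lipschitz. Given $\eta$, take $(\Psi',r\Psi'')$ as in the definition of $\mathcal S(\ell)$. Apply Lemma 4.2 to $K=\Psi'(\operatorname{supp}\rho)\times\{0\}$ and the field $(x,z)\mapsto(0,\phi(x))$.

Choose $r'<\min(r,r_0)$ so small that $(\Psi',r'\Psi'')$ takes its values in $N$. Contracting to this state costs at most $r\|\Psi''\|$. A further move of length at most $\eta$ leads to
$$
\big(\Psi'+r'e',\ r'(\Psi''+\phi\circ\Psi'+e'')\big),\qquad|(e',e'')|\le\eta .
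$$
As $\eta$ is arbitrary, (c) follows. ∎

We return to (4.1). The map $\Phi''$ is bounded. Choose $a>0$ such that $\zeta=a\Phi''+(\frac12,\dots,\frac12)$ takes its values in $[\frac14,\frac34]^k$. By (a) and (c), $(\Phi',\zeta)\in\mathcal S(\|\Phi''\|)$.

We now copy $\zeta$ into the low-order digits of the first component $\xi_0$ of $\Phi'$. Let $0<\delta<1/16$, and let $\{\cdot\}$ denote the fractional part. For $j=1,\dots,k$, apply (b), (c) and (b) to the first $x$-coordinate and the $j$-th $z$-coordinate:
$$
(\xi_{j-1},\zeta_j)\ \mapsto\ (\tilde\xi,\zeta_j)\ \mapsto\ \big(\tilde\xi,\ \zeta_j-\{\tilde\xi/\delta^j\}\big)\ \mapsto\ \big(\xi_j,\ \zeta_j-\{\tilde\xi/\delta^j\}\big).
$$
Both shears have coefficient $\delta^j$, so that
$$
\tilde\xi=\xi_{j-1}+\delta^j\zeta_j,\qquad\xi_j=\delta^j\big(\lfloor\tilde\xi/\delta^j\rfloor+\zeta_j\big).
$$
Each of the two shears displaces every point by at most $\delta^j$. Hence the total cost is at most $4\delta$, and $|\xi_k-\xi_j|\le4\delta^{j+1}$ for $0\le j\le k$. Since $4\delta<1/4$, it follows that
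$$
\big|\{\xi_k/\delta^j\}-\zeta_j\big|\le4\delta,\qquad j=1,\dots,k.
$$
Let $\Xi'_\delta$ be $\Phi'$ with $\xi_0$ replaced by $\xi_k$. Define the Borel map
$$
D_\delta(x)=\Big(x,\ \big(a^{-1}(\{x_1/\delta^j\}-\tfrac12)\big)_{j\le k}\Big).
$$
Then $\Xi_\delta'\to\Phi'$ and $D_\delta\circ\Xi'_\delta\to\Phi$ uniformly as $\delta\to0$.

Let $\psi\colon\mathbb R^d\to\mathbb R^k$ be bounded and Lipschitz. By (a) with coefficient zero, followed by (c),
$$
(\Xi'_\delta,\ \psi\circ D_\delta\circ\Xi'_\delta)\in\mathcal S(\|\Phi''\|+4\delta).
$$
So $(\Phi',\psi\circ\Phi)\in\mathcal S(\|\Phi''\|)$ by (4.2). Since $\Phi$ is a homeomorphism of $\operatorname{supp}\rho$ onto its image, the maps $\psi\circ\Phi$ are dense in $L^2_\rho(\mathbb R^k)$. One more application of (4.2) gives (4.1). ∎

### 4.3 Upper bound

A stored function can be used as an additional feature. In the next lemma, the affine map $a$ lets the subspace containing the data move, and $\beta=1$ lets the data leave it.

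**Lemma 4.5.** *Use affine coordinates $\mathbb R^{d-k}\times\mathbb R^k$ with $1\le k\le d-1$. Let $a\colon\mathbb R^{d-k}\to\mathbb R^k$ be affine, $\beta\in\{0,1\}$, $\vartheta\in\mathbb R^{(d-k)\times p}$, $U\in\mathbb R^{(d-k)\times k}$ and $\varphi\in L^2_\rho(\mathbb R^k)$. Suppose that $Y\in C^1([t_0,t_1];\mathcal H)$ satisfies*
$$
\dot Y_t'=\vartheta f(Y_t)+U\varphi,\qquad Y''_t=t\,a(Y'_t)+\beta(t-t_0)\varphi. \tag{4.3}
$$
*Then $\mathsf D(Y_{t_0},Y_{t_1})\le\int_{t_0}^{t_1}\|\dot Y_t\|dt$.*

*Proof.* Let states $\Phi_n$ converge to $Y_{t_0}$. Apply Lemma 4.3 in the coordinates $(x,z-t_0a(x))$. At vanishing cost we reach states $(X'_n,\ t_0a(X_n')+r_n\varphi_n)$ with $X_n'\to Y'_{t_0}$ and $\varphi_n\to\varphi$. Starting there, solve
$$
\dot Y'_{n,t}=\vartheta f(Y_{n,t})+U\varphi_n,\qquad Y''_{n,t}=t\,a(Y'_{n,t})+\big(r_n+\beta(t-t_0)\big)\varphi_n .
$$
This is a Lipschitz differential equation for $Y_n'$. By Grönwall's inequality, $Y_n\to Y$ in $C^1([t_0,t_1];\mathcal H)$. Moreover,
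$$
\varphi_n=\frac{Y''_{n,t}-t\,a(Y'_{n,t})}{r_n+\beta(t-t_0)}
$$
is an affine function of $Y_{n,t}$ with coefficients continuous in $t$. Hence $\dot Y_{n,t}=\theta^n_tf(Y_{n,t})$ for a continuous $\theta^n$. So $Y_n$ is a move, and its length converges to that of $Y$. ∎

**Corollary 4.6.** *If $k(X)\ge1$, then $\mathsf D(X,Y)$ and $\mathsf D(Y,X)$ are at most $\sqrt d\,\|X-Y\|$ for every $Y\in\mathcal H$.*

*Proof.* Choose orthonormal affine coordinates in which the last component of $X$ vanishes. Use Lemma 4.5 on $[0,1]$ with $k=1$, $a=0$ and $\vartheta=0$.

With $\beta=0$ and $U=e_i$, it adds any $\varphi$ to the $i$-th component of a map with values in $\{z=0\}$, at cost at most $\|\varphi\|$. With $\beta=1$ and $U=0$, it changes the last component from $0$ to $\varphi$ at the same cost. Conversely, $\mathsf D(Y,(Y',0))\le\|Y''\|$, as one sees by contracting the last coordinate of the $n$-th state by the factor $1/n$.

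Changing one component at a time bounds both quantities by $\sum_i\|X^i-Y^i\|\le\sqrt d\,\|X-Y\|$. ∎

**Lemma 4.7.** *Use orthonormal affine coordinates $\mathbb R^{d-k}\times\mathbb R^k$ with $1\le k\le d-1$. Let $X=(X',0)$ and $V=(V',a(X'))$, where $a$ is affine. If $Z_h=X+hV+o(h)$ as $h\downarrow0$, then*
$$
\limsup_{h\downarrow0}h^{-1}\mathsf D(X,Z_h)\le L_k(X,V)^{1/2}.
$$

*Proof.* Write $P_XV'=\vartheta f(X)$ and $W=V-P_XV=(W',0)$. Take a decomposition $W=\sum_iW_i$ with $\operatorname{rank}W_i\le k$. Applying $1-P_X$ and setting the last $k$ components to zero fixes $W$ and increases neither ranks nor norms. So we may assume that $P_XW_i=0$ and $W_i=(U_i\varphi_i,0)\neq0$, with $\varphi_i\in L^2_\rho(\mathbb R^k)$.

Put $s=\sum_i\|W_i\|$ and $\alpha_i=\|W_i\|/s$. If $W=0$, use instead a single term $W_1=0$, with $\alpha_1=1$ and $s=0$.

Split $[0,h]$ into consecutive intervals of lengths $\alpha_ih$. Starting from $Y_0=X$, solve (4.3) on the $i$-th interval with $\beta=0$, $U=U_i/\alpha_i$ and $\varphi=\varphi_i$. On that interval,
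$$
\dot Y_t=P_XV+W_i/\alpha_i+O(h),\qquad\|\dot Y_t\|=(\|P_XV\|^2+s^2)^{1/2}+O(h).
$$
Hence $Y_h=X+hV+O(h^2)$. Also $k(Y_h)\ge1$, because $Y_h''=h\,a(Y_h')$. Lemma 4.5 and Corollary 4.6 give
$$
\mathsf D(X,Z_h)\le\mathsf D(X,Y_h)+\sqrt d\,\|Y_h-Z_h\|\le h(\|P_XV\|^2+s^2)^{1/2}+o(h).
$$
Take the infimum over decompositions. ∎

**Proposition 4.8.** *Let $X\in AC^2([0,T];\mathcal H)$ be admissible, and put $g(t)=L_{k(X_t)}(X_t,\dot X_t)^{1/2}$. Then $\|\dot X_t\|\le g(t)\le\sqrt d\,\|\dot X_t\|$ a.e., and $\mathsf D(X_s,X_t)\le\int_s^tg$ for $s<t$.*

*Proof.* On $O$ we have $g=\|\dot X\|$ a.e. Elsewhere the bounds on $g$ follow from Section 3.1.

If $[s,t]\subset O$, apply the parameter of $X$ to states converging to $X_s$. Continuous dependence on the initial value gives
$$
\mathsf D(X_s,X_t)\le\int_s^t\|\dot X\|. \tag{4.4}
$$
Otherwise, pass through $X_\tau$ for some $\tau\in[s,t]\setminus O$ and use Corollary 4.6 twice. In both cases,
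$$
\mathsf D(X_s,X_t)\le\sqrt d\int_s^t\|\dot X\|. \tag{4.5}
$$

Next we show that
$$
\limsup_{h\downarrow0}h^{-1}\mathsf D(X_t,X_{t+h})\le g(t)\quad\text{for a.e. }t. \tag{4.6}
$$
On $O$ this follows from (4.4). For $1\le k\le d$, let $F_k=\{t\mid k(X_t)=k\}$. Almost every $t\in F_k$ is a point of differentiability of $X$ and is not isolated in $F_k$. Fix such a $t$, and choose orthonormal affine coordinates in which the affine hull of $(X_t)_\#\rho$ is $\{z=0\}$.

The function $1$ and the components of $X_t'$ are linearly independent, and this remains true at times $s$ near $t$. For $s\in F_k$ near $t$, they therefore form a basis of $E_{\rm aff}(X_s)$. So the projections onto $E_{\rm aff}(X_s)$ converge to the projection onto $E_{\rm aff}(X_t)$ as $s\to t$ in $F_k$. The components of $X_s''/(s-t)$ belong to $E_{\rm aff}(X_s)$. Passing to the limit, we find that $\dot X_t''$ is an affine function of $X_t'$.

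If $k<d$, Lemma 4.7 gives (4.6). If $k=d$, then $X_t$ and $\dot X_t$ are constant maps. In that case Lemma 4.7, applied with any hyperplane through the point $X_t$, gives the bound $\|\dot X_t\|=g(t)$.

Finally, fix $s$ and put $u(t)=\mathsf D(X_s,X_t)$. By the triangle inequality and (4.5), the function $u(t)-\sqrt d\int_s^t\|\dot X\|$ is nonincreasing. Hence $u$ is differentiable a.e. and $u(t)\le\int_s^tu'$. The triangle inequality and (4.6) give $u'\le g$ a.e. ∎

*Proof of Theorem 1.3 (2) and (3).* Let $X$ be admissible and $\eta>0$. Apply Lemma 3.3 to a partition of $[0,T]$, with $Y_i=X_{t_i}$ and $\ell_i=\int_{t_{i-1}}^{t_i}(g+\eta)$. This is allowed by Proposition 4.8. By the Cauchy–Schwarz inequality and $\|\dot X\|\le g$,
$$
\mathcal K(\theta^n)\le\int_0^T(g+\eta)^2dt,\qquad\limsup_n\sup_t\|X_t^{\theta^n}-X_t\|\le2\max_i\ell_i .
$$
Let $\eta$ and the mesh tend to zero and take a diagonal sequence. This proves (2).

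Now let every $X_t$ be regular. By (1), we may assume that the integral in (1.1) is finite. Then $\dot X_t=P_{X_t}\dot X_t$ a.e. on $O$. The Gram matrix $\Gamma_t=\int f(X_t)f(X_t)^\top d\rho$ is continuous in $t$, and it is invertible on $O$ by regularity. Thus $\dot X_t=\theta_tf(X_t)$ a.e. on $O$, where
$$
\theta_t=\Big(\int\dot X_tf(X_t)^\top d\rho\Big)\Gamma_t^{-1}
$$
belongs to $L^2_{\rm loc}(O)$. So $X$ is admissible, and (1) and (2) give (1.1). ∎

## 5 The Learning Problem without a Ridge Term

Expanding the squares gives two expressions for the objective:
$$
J_0(\theta)=J_0(0)-\langle G,X_T^\theta-\mathrm{id}\rangle+\frac12\|X^\theta_T-\mathrm{id}\|^2+\frac\lambda2\mathcal K(\theta), \tag{5.1}
$$
$$
J_0(\theta)=J^*_{\rm id}+\frac12\|X_T^\theta-X^*_T\|^2+\frac\lambda2\int_0^T\|\dot X^\theta_t-V^*\|^2dt. \tag{5.2}
$$
We always have $\sup_t\|X_t^\theta-\mathrm{id}\|\le(T\mathcal K(\theta))^{1/2}$. Hence (5.1) yields
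$$
J_0(\theta)\le J_0(0)\quad\Longrightarrow\quad(T\mathcal K(\theta))^{1/2}\le2T\|G\|/\lambda. \tag{5.3}
$$

### 5.1 Reaching the ideal value

**Lemma 5.1.** *If $1$ and the components of $X,Y\in\mathcal H$ span a space $\Sigma$ of dimension at most $d+1$, then $\mathsf D(X,Y)\le\|X-Y\|$.*

*Proof.* Put $V=(Y-X)/T$ and $X_t=X+tV$. If $k(X_t)=0$, then $1$ and the components of $X_t$ form a basis of $\Sigma$. So $V$ is an affine function of $X_t$, with coefficients continuous on $O$. The segment is therefore admissible.

For every $t$, the operator $1-P_{X_t}$ vanishes on $E_{\rm aff}(X_t)$, which has codimension at most $k(X_t)$ in $\Sigma$. Hence $\operatorname{rank}(V-P_{X_t}V)\le k(X_t)$, and $L_{k(X_t)}(X_t,V)=\|V\|^2$. Apply Proposition 4.8. ∎

*Proof of Theorem 1.5.* (1) Lemma 5.1 gives $\mathsf D(\mathrm{id},X_T^*)\le T\|V^*\|$. By Lemma 3.3, there are $\theta^n$ with $X_T^{\theta^n}\to X_T^*$ and $\limsup_n\mathcal K(\theta^n)\le T\|V^*\|^2$. Thus $J_0^*\le J^*_{\rm id}$. The reverse inequality and the convergence of minimizing sequences follow from (5.2).

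If $\theta$ is a minimizer, then (5.2) forces $V^*=\theta_tf(\mathrm{id}+tV^*)$ for a.e. $t$. Consequently,
$$
\frac{\|\bar y-P_{\rm id}\bar y\|}{T+\lambda}=\|V^*-P_{\rm id}V^*\|\le\|V^*-\theta_tf\|\le t\,|\theta_t|\operatorname{Lip}(f)\,\|V^*\| .
$$
If the left side is positive, then $|\theta_t|\ge c/t$ for some $c>0$. This contradicts $\theta\in L^2$.

(2) By (5.2), a minimizing sequence has a subsequence with $X^n_t\to X^*_t$ and $\dot X_t^n\to V^*$ for a.e. $t$. The Gram matrix of the $p+d$ components of $f(X^n_t)$ and $\dot X^n_t$ has rank at most $p$. This is a closed condition. Letting first $n\to\infty$ and then $t\to0$, we see that $E(\mathrm{id})$ and the components of $V^*$ span a space of dimension at most $p$. That space is $S+E(\mathrm{id})=S+\operatorname{span}\{\sigma_1,\dots,\sigma_q\}$. The remaining assertions follow by counting dimensions. ∎

### 5.2 The gap under strong regularization

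*Proof of Theorem 1.6.* Write $P=P_{\rm id}$ and $\Lambda=L^\circ_k(\mathrm{id},G)$. Since $G-PG=\bar y-P\bar y$, we have $\|G\|^2-\Lambda=\sum_{i>k}s_i(\bar y-P\bar y)^2$. In view of (1.2), we must prove that
$$
J_0^*=J_0(0)-\frac{T}{2\lambda}\big(\Lambda+o(1)\big). \tag{5.4}
$$

By (5.1),
$$
J_0(\theta)-J_0(0)\ge\int_0^T\Big(\frac\lambda2\|\dot X^\theta_t\|^2-\langle G,\dot X^\theta_t\rangle\Big)dt\ge-\frac1{2\lambda}\int_0^T\|P_{X_t^\theta}G\|^2dt .
$$
By (5.3), we need only consider curves that stay within $O(1/\lambda)$ of $\mathrm{id}$. Lemma 4.1 and $\kappa(\mathrm{id})=k$ give the lower bound in (5.4).

For the upper bound, let $W$ be the truncation of the singular value decomposition of $G-PG$ to its first $k$ terms. Put $V=PG+W$, so that $\langle G,V\rangle=\|V\|^2=\Lambda$. We claim that there are $\tilde V$ arbitrarily close to $V$, and curves $Y$, such that
$$
Y_h=\mathrm{id}+h\tilde V+o(h),\qquad\mathsf D(\mathrm{id},Y_h)\le h\|\tilde V\|+o(h). \tag{5.5}
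$$
If $k=0$, then $V=PG$, and a constant parameter gives (5.5) with $\tilde V=V$. The case $k=d$ is excluded by regularity, since then $\kappa(\mathrm{id})=p-1>d$.

If $1\le k\le d-1$, choose coordinates with $\operatorname{supp}\rho\subset\{z=0\}$. Write $V=\Theta f+B\psi$ with $\Theta\in\mathbb R^{d\times p}$, $B\in\mathbb R^{d\times k}$ and $\psi\in L^2_\rho(\mathbb R^k)$. Perturb $B$ so that its lower $k\times k$ block is invertible, and call the resulting velocity $\tilde V$. With $\varphi=\tilde V''$, we can eliminate $\psi$ and obtain $\tilde V=(\vartheta f+U\varphi,\varphi)$. Solve (4.3) with $t_0=0$, $Y_0=\mathrm{id}$, $a=0$ and $\beta=1$. Lemma 4.5 then gives (5.5).

Take $h=T/\lambda$. By Lemma 3.3, (5.1) and (5.5),
$$
J_0^*\le J_0(0)-h\Big(\langle G,\tilde V\rangle-\frac12\|\tilde V\|^2\Big)+o(h).
$$
Letting $\lambda\to\infty$ and then $\tilde V\to V$ completes the proof of (5.4). ∎

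### 5.3 Compactness and its loss

*Proof of Theorem 1.7.* (1) Let $R<R_f$. We claim that there is $c>0$ such that
$$
\|w\cdot f(X)\|\ge c|w|\quad\text{for all }w\in\mathbb R^p\text{ and all }X\text{ with }\|X-\mathrm{id}\|\le R .
$$
Otherwise there are such $X_n$ and unit vectors $w_n\to w$ with $\|w_n\cdot f(X_n)\|\to0$. Since $f(X_n)$ is bounded in $L^2$, also $\|w\cdot f(X_n)\|\to0$. The measures $(\mathrm{id},X_n)_\#\rho$ are tight. A narrow limit point $\gamma$ has first marginal $\rho$, and by lower semicontinuity,
$$
\int|x-x'|^2d\gamma(x,x')\le R^2,\qquad\int|w\cdot f(x')|^2d\gamma(x,x')=0 .
$$
This gives $R_f\le R$, a contradiction.

Applying the claim to the rows of $\theta_t$, we get $c^2\int_0^T|\theta_t|^2dt\le\mathcal K(\theta)$ whenever $T\mathcal K(\theta)\le R^2$. By Grönwall's inequality, the corresponding flows are uniformly bounded and equicontinuous on $[0,T]\times\operatorname{supp}\rho$. So $\mathcal A(R)$ is compact.

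Suppose that $\lambda R_f>2T\|G\|$. By (5.3), there is a minimizing sequence to which these bounds apply. Along a subsequence, the parameters converge weakly in $L^2$ and the flows converge uniformly on $[0,T]\times\operatorname{supp}\rho$. The equation $X_t=\mathrm{id}+\int_0^t\theta_sf(X_s)\,ds$ passes to the limit. The velocities converge weakly in $L^2(0,T;\mathcal H)$, so the limit is a minimizer.

(2) Lemma 5.1 and Corollary 4.6 give
$$
\mathsf D(\mathrm{id},Y)\le\mathsf D(\mathrm{id},\pi)+\mathsf D(\pi,Y)\le R_{\rm aff}+\sqrt d\,\|Y-\pi\|.
$$
Apply Lemma 3.3 and recall that $\mathcal A(R)$ is closed.

(3) For a constant map $b$, Lemma 5.1 gives $\mathsf D(\mathrm{id},Y)\le\|\mathrm{id}-b\|+\|Y-b\|$. The right side equals
$$
\big(\operatorname{sd}(\mathrm{id})^2+|\mathrm m(\mathrm{id})-b|^2\big)^{1/2}+\big(\operatorname{sd}(Y)^2+|\mathrm m(Y)-b|^2\big)^{1/2}.
$$
Let $b$ divide the segment from $\mathrm m(\mathrm{id})$ to $\mathrm m(Y)$ in the ratio $\operatorname{sd}(\mathrm{id}):\operatorname{sd}(Y)$, or in any ratio if both numbers vanish. The sum is then the square root of the bound in (3). Apply Lemma 3.3. ∎

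**Remark 5.2** (An exact threshold). We have $|w\cdot f|\le\operatorname{Lip}(w\cdot f)\operatorname{dist}(\cdot,\{w\cdot f=0\})$ whenever the zero set is nonempty. Hence $R_f>0$ if the features are linearly independent in $L^2_\rho$.

Suppose now that the $\sigma_j$ do not depend on $x_d$, and that $\rho=\rho'\otimes\nu$, where $\nu$ is centered with variance $\tau^2>0$. Let $\hat f$ collect the features other than $x_d$, and assume that their Gram matrix under $\rho'$ has smallest eigenvalue $\gamma>0$. For $w\cdot f=\alpha x_d+c\cdot\hat f$ we have
$$
\|w\cdot f\|^2\ge\alpha^2\tau^2+\gamma|c|^2,\qquad\operatorname{Lip}(w\cdot f)^2\le\alpha^2+\operatorname{Lip}(\hat f)^2|c|^2 .
$$
Since $R_f\le R_{\rm aff}\le\tau$, it follows that $R_f=R_{\rm aff}=\tau$ whenever $\tau^2\le\gamma/\operatorname{Lip}(\hat f)^2$.

**Remark 5.3** (Rademacher complexity). Let $\rho$ be uniform on $N$ distinct inputs and let $R>R_{\rm aff}$. Put $\delta=(R-R_{\rm aff})/\sqrt d$. By Theorem 1.7 (2), $\mathcal A(R)$ contains $\pi+\delta\,\varepsilon\,e_1$ for every assignment $\varepsilon$ of signs to the inputs. The empirical Rademacher complexity of the first output coordinate is therefore at least $\delta$, for every $N$.

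## 6 Conclusion

Without a ridge term, the effect of kinetic regularization is determined by the number of directions that the data leave unused. At regular configurations with no unused direction, the architecture is a hard constraint. With one, the constraint is replaced by a nuclear-norm penalty. With enough of them it disappears, and the ideal value considered in [11] is the limit of the optimal values for a single fixed network.

Three questions remain open. First, at configurations that are not regular, the data satisfy a nonlinear relation $w\cdot f=0$. There we have only the bounds (1) and (2) of Theorem 1.3, and we do not know the relaxed energy when they differ. For the same reason, in general we locate the loss of compactness only between $R_f$ and $R_{\rm aff}$. Second, the upper bounds use the affine features, although the lower bound in Theorem 1.3 holds for every Lipschitz $f$. Third, our constructions use very large weights and give no rate for $J_\epsilon^*\to J_0^*$. They concern global minimizers, and they do not show that gradient descent finds such parameters.

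## A A ReLU feature

Analyticity was used only in Lemma 3.4. For padded data it can be replaced by a ReLU neuron acting on a padded coordinate.

**Theorem A.1.** *Suppose that the inputs and labels lie in an affine subspace $\Pi$ with $1\le\dim\Pi\le d/2$. Let $f=(1,x_1,\dots,x_d,\sigma_1)$ with $\sigma_1=\max(\alpha,0)$, where $\alpha$ is a nonconstant affine function vanishing on $\Pi$. Then $J_0^*=J^*_{\rm id}$ for every $\lambda>0$.*

*Proof.* Choose $e$ with $\nabla\alpha\cdot e=1$. For $h>0$ and $Ax=x+h(w\cdot x+b)e$, we have $\sigma_1(Ax)=h\max(w\cdot x+b,0)$ on $\Pi$. By [14], the conclusion of Lemma 3.4 therefore holds for compact sets $K\subset\Pi$, and so does that of Lemma 4.2.

Take coordinates with $\Pi=\{z=0\}$. The proof of Lemma 4.3 uses Lemma 4.2 only for such sets $K$. Hence Lemma 4.3 holds in these coordinates, as does Lemma 4.5 with $a=0$.

Since $k=d-\dim\Pi\ge\dim\Pi$, we can write $V^*=(U\varphi,0)$. Lemma 4.5 with $\vartheta=0$ and $\beta=0$ gives $\mathsf D(\mathrm{id},X_T^*)\le T\|V^*\|$. We conclude as in the proof of Theorem 1.5 (1). ∎
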